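# On the Collapse of Belief Propagation in Compressed Sensing of Binary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romanov and Ordentlich recover a binary vector from $\mathbf y=A\mathbf x+\sigma\mathbf z$ by Glauber dynamics, where $A$ is an LDPC parity-check matrix of column weight $\nu$. They report that belief propagation (BP) seems to do worse, and suggest short cycles as a reason. We ask whether BP works once short cycles are out of the picture. For large $\nu$, we find a sharp threshold at $\nu/\sigma^2=8\log\nu$. Below it, down to $\nu/\sigma^2$ of order $1/\nu$, any error in the assumed sparsity makes BP collapse: its output alternates forever between nearly all zeros and nearly all ones. Above it, given enough measurements, BP stays accurate forever. Knowing the prior exactly only delays the collapse. At fixed signal-to-noise ratio, BP follows density evolution for about $\frac12\log_\nu M$ iterations, where $M$ is the signal length, and then collapses.

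## 1 Introduction

Many receivers for unsourced random access [2] begin by recovering a sparse binary vector from noisy linear measurements. In [1], Romanov and Ordentlich proposed to take these measurements with a matrix from Gallager's LDPC ensemble, read over the reals, and to decode by Glauber dynamics. The customary decoder for a sparse graph is BP, but their preliminary experiments found it less tolerant to noise. They offered the many short cycles of their matrix as a possible explanation.

Existing theory makes this plausible. If the degrees and the number of iterations are fixed and $M\to\infty$, then BP sees a tree and is described by density evolution [10]. In this order of limits, BP performs very well on sparse linear systems [3, 4], and it has been applied to compressed sensing with signed sparse matrices [5]. One might therefore expect BP on a $0/1$ matrix to be reliable when the graph is large enough.

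In this paper we show that it is not, and we determine the signal-to-noise ratio at which it becomes reliable.

- **A sharp threshold.** If $\nu/\sigma^2$ is between $C/\nu$ and $(8-\varepsilon)\log\nu$, an arbitrarily small error in the prior destroys BP in a bounded number of iterations, before a typical message has met any cycle. Above $(8+\varepsilon)\log\nu$, small errors are tolerated for all time.
- **A finite lifetime.** With the exact prior and fixed $\nu/\sigma^2$, density evolution stays correct for about twice as long as neighborhoods stay trees. Then BP collapses.
- **Girth does not help.** The latter collapse occurs on every regular matrix with good spectral expansion.

The cause is the large singular value of $A$ along the all-ones vector. That a nonzero mean destabilizes parallel message passing was explained by Caltagirone, Zdeborová and Krzakala [6], through a non-rigorous linear stability analysis of approximate message passing (AMP) on dense matrices. Remedies appear in [6, 7]. Convergence criteria for Gaussian priors, and local stability conditions for convex problems, appear in [8]. The order-reversing property that we use has a counterpart in counter braids [9]. To our knowledge, the threshold, the lifetime, and a proof of collapse for exact sum-product are new.

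Section 2 gives the model and the results. Section 3 explains the collapse through a sequence of lemmas, and Section 4 discusses what remains open. The longer proofs are in the appendix.

## 2 Belief Propagation for Binary Signals

Let $\mathbf y=A\mathbf x+\sigma\mathbf z$, where $x_1,\dots,x_M$ are i.i.d. Bernoulli$(\rho)$ and $z_1,\dots,z_n$ are i.i.d. standard Gaussian. The matrix $A\in\{0,1\}^{n\times M}$ has $\nu$ ones per column and $s$ ones per row. Columns are *variables*, rows are *factors*, and $i\in f$ means $A_{fi}=1$. Put
$$\delta=\frac nM=\frac\nu s\le1,\qquad \gamma=\frac{\nu}{\sigma^2},\qquad \lambda=\log\frac{\rho}{1-\rho},\qquad \varphi(u)=\frac1{1+e^{-u}}.$$

We fix $\delta$ and $\rho\in(0,1)$, take $\nu$ to be a large constant, and let $M\to\infty$. "With high probability" (w.h.p.) refers to this limit. Constants $c,C>0$ may depend on $\delta,\rho,\varepsilon$ and the expansion constant $K$ below. They depend on $\gamma$ only where $\gamma$ is declared fixed.

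### 2.1 The sensing matrix

Gallager's ensemble consists of $\nu$ independent rounds. Each round cuts a uniformly random permutation of the variables into factors of size $s$.

For a function $u$ on variables or on factors, let $\bar u$, $\|u\|$ and $\operatorname{sd}(u)$ be its mean, root mean square and standard deviation under the uniform measure. Let $P=A/s$ and $P^*=A^\top/\nu$. These averaging operators are adjoint and preserve means. We call $A$ a *$K$-expander* if, for all $u$ and $w$,
$$\operatorname{sd}(Pu)\le\sqrt{K/\nu}\,\operatorname{sd}(u),\qquad \operatorname{sd}(P^*w)\le\sqrt{K/\nu}\,\operatorname{sd}(w).\tag{1}$$
Equivalently, its second singular value is at most $\sqrt{Ks}$.

**Lemma 1.** *There is an absolute constant $K$ such that w.h.p. a Gallager matrix is a $K$-expander. Moreover, w.h.p. the number $q=q(U,F)$ of edges between any nonempty sets $U$ of variables and $F$ of factors satisfies*
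$$q\log\frac{qn}{3\nu|U||F|}\le |U|\log\frac{3M}{|U|}+|F|\log\frac{3n}{|F|}+3\log M.\tag{2}$$

### 2.2 The decoder and its fate

For a vector $L$ of log-odds, let $S=\sum_j\xi_j$ with independent $\xi_j\sim\text{Bernoulli}(\varphi(L_j))$. Let $p_L$ be the density of $S+\sigma Z$, with $Z$ standard Gaussian, and put
$$\Psi(y,L)=\log\frac{p_L(y-1)}{p_L(y)}.$$
The decoder assumes prior log-odds $\lambda+\theta$, where $|\theta|\le1$. Sum-product with parallel updates starts from $L^0_{i\to f}=\lambda+\theta$ and iterates
$$\ell^t_{f\to i}=\Psi\big(y_f,(L^t_{j\to f})_{j\in f\setminus i}\big),\qquad L^{t+1}_{i\to f}=\lambda+\theta+\sum_{g\ni i,\ g\ne f}\ell^t_{g\to i}.\tag{3}$$
The belief $L^{t+1}_i$ is the same sum over all $g\ni i$, and the decision is $\hat x^t_i=\mathbf 1\{L^t_i>0\}$.

*Density evolution* is the law of (3) on the infinite $(\nu,s)$-regular tree. When $\theta=0$, the quantities $L^t$ on the tree are exact posterior log-odds. Gallager's graph is locally a tree, so for fixed $t$, empirical averages of bounded local quantities converge in probability to their tree expectations.

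We say that BP *collapses by time $t_0$* if, from time $t_0$ on, $\hat{\mathbf x}^t$ is alternately within Hamming distance $CM/\nu$ of $\mathbf 0$ and of $\mathbf 1$.

For the positive result we need enough measurements. Let $\operatorname{mmse}(v)$ be the minimum mean squared error of a Bernoulli$(\rho)$ variable in Gaussian noise of variance $v$. The condition is that the noiseless state evolution of AMP [15] converges to zero:
$$\operatorname{mmse}(E/\delta)<E\quad\text{for all }0<E\le\rho(1-\rho).\tag{4}$$
Since $\operatorname{mmse}(v)\le e^{-1/(8v)}$, this holds for every $\delta$ once $\rho$ is small enough.

**Theorem 1 (Threshold).** *Fix $\varepsilon\in(0,1)$. Let $\nu$ be large enough and let $A$ be a Gallager matrix.*

*(a) Suppose that*
$$C/\nu\le\gamma\le(8-\varepsilon)\log\nu.\tag{5}$$
*Then $\kappa_0=c\,\nu\gamma e^{-\gamma/8}/(1+\gamma)^2$ is at least $3$. For every fixed $\theta\neq0$, w.h.p. BP collapses by time $3+\log(1/|\theta|)/\log\kappa_0$.*

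*(b) Suppose that $\gamma\ge(8+\varepsilon)\log\nu$ and that (4) holds. There are $t_0$ and $\theta_0>0$, independent of $M$, such that for each $|\theta|\le\theta_0$, w.h.p. $\hat{\mathbf x}^t$ has at most $M/\nu$ errors simultaneously for all $t\ge t_0$.*

The left end of (5) is also correct up to a constant. By Lemma 2(b) below, (3) is a contraction in the maximum norm when $4\sigma^2>(\nu-1)(s-1)$. This is essentially the mixing condition of [1, Lemma 2]. That condition is pessimistic for Glauber dynamics, but it has the right order for BP.

**Theorem 2 (Lifetime under the exact prior).** *Let $\theta=0$, fix $\varepsilon\in(0,\frac12)$, and let $A$ be a Gallager matrix. For fixed $\gamma>0$ and all large enough $\nu$, w.h.p.:*

*(a) Simultaneously for all $t\le(\frac12-\varepsilon)\log_\nu M$, the error $\frac1M\sum_i(\varphi(L_i^t)-x_i)^2$ is within $o(1)$ of its density evolution value.*

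*(b) BP collapses by time $(\frac12+\varepsilon)\log_\nu M$. This holds for every sequence of $K$-expanders.*

*Furthermore, for all large enough $\nu$ and every $\gamma$ in the range (5):*

*(c) W.h.p., at some $t\le\log M$, the empirical law over $i$ of $(\ell^t_{f\to i})_{f\ni i}$ is at Lévy–Prokhorov distance at least $d_0$ from density evolution, where $d_0>0$ does not depend on $M$.*

For comparison, a neighborhood of depth $t$ has about $(\nu s)^t$ variables. Cycles therefore appear in it near $t=\frac14\log_\nu M$, halfway through the life of BP.

## 3 How the collapse happens

Throughout this section, $A$ is a $K$-expander, $\nu$ is large, and (5) holds.

### 3.1 The factor update

Define the *residual* of a factor by
$$r^t_f=y_f-\sum_{j\in f}\varphi(L^t_{j\to f}+\ell^t_{f\to j}).\tag{6}$$
This is the posterior mean of the noise at $f$, when the incoming messages are used as priors.

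**Lemma 2.** *For every $y$ and every $L$ with at most $s$ entries, the following hold. Only the upper bound in (5) is needed.*

*(a) $\dfrac1{\sigma^2+s}\le\partial_y\Psi\le\dfrac1{\sigma^2}$.*

*(b) $-\partial_{L_j}\Psi(y,L)=\varphi\big(L_j+\Psi(y,L_{-j})\big)-\varphi\big(L_j+\Psi(y-1,L_{-j})\big)$. This lies in $[0,\frac1{4\sigma^2}]$, and $|\partial^2_{L_j}\Psi|\le\frac1{4\sigma^2}$.*

*(c) $\Psi(y+\sigma^2\tau,L)=\tau+\Psi(y,L+\tau\mathbf 1)$. Also, $\Psi$ is $1$-Lipschitz in $L$ for the maximum norm.*

*(d) $|\sigma^2\ell^t_{f\to i}-r^t_f|\le1$. If $L$ consists of all but two of the messages entering $f$ at time $t$, then $|\sigma^2\Psi(w,L)-r^t_f|\le2$ for $w\in[y_f-1,y_f]$.*

By (b), raising the messages that enter a factor lowers all the messages that leave it. Each variable adds up $\nu$ such corrections, and so can overshoot.

### 3.2 A large overshoot is permanent

Put $\eta=\min(\rho,1-\rho)/20$ and $B=4\gamma/\delta+\log(1/\eta)$. The messages are *polarized at level $H$* if, outside a fraction $\eta$ of the variables, all outgoing messages are at least $H$, or all are at most $-H$.

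Since $\mathbf y/s=P\mathbf x+\sigma\mathbf z/s$ and $\sigma^2/s^2=\delta^2/(\gamma\nu)$, conditions (1) and (5) give, w.h.p.,
$$\|\mathbf y/s-\rho\|\le\eta,\qquad \operatorname{sd}(\mathbf y)\le s\sqrt{K/\nu}+2\sigma.\tag{7}$$

**Lemma 3.** *Under (7), if the messages are polarized at level $B$ at time $t$, then BP collapses by time $t+1$.*

### 3.3 A small overshoot grows

Write $\Lambda^t_i=\max_{f\ni i}|L^t_{i\to f}|$. A run is *regular* at time $t$, with parameters $(\beta,R,D)$, if:

- (R1) the average of $e^{-\Lambda_i^t}$ is at least $\beta$;
- (R2) $|r^t_f|\le R\sigma^2$ for at least $3/4$ of the factors;
- (R3) $\Lambda_i^t\le D$ outside a fraction $\eta/2$ of the variables.

The parameters are *admissible* if $D\ge B$ and
$$\kappa:=10^{-4}\beta e^{-R}\frac{\nu s}{\sigma^2+s}\ \ge\ C_*D(1+\gamma),\tag{8}$$
where $C_*$ is a large constant depending on $K$ and $\delta$.

**Lemma 4 (Amplification).** *Fix admissible parameters. Let $L,L'$ be two runs of (3) on the same $\mathbf y$, with arbitrary initial messages and with priors that differ by $\theta$. Suppose that at time $t_1$ the difference $L'-L$ is at least $m_1$ on every edge, or at most $-m_1$ on every edge, where $0<m_1\le1$ and $|\theta|\le\kappa m_1/2$. Put*
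$$T=t_1+1+\lceil\log(1/m_1)/\log\kappa\rceil.$$
*If $L$ is regular throughout $[t_1,T]$, then $L'$ is polarized at level $3D$ at some time $t\le T$.*

An exact posterior is always uncertain about some variables. Even a decoder that knows all the other variables errs with probability about $e^{-\gamma/8}$. This is the source of the constant $8$.

**Lemma 5.** *Let $\beta=ce^{-\gamma/8}/(1+\gamma)$, $R=3$ and $D=C(1+\gamma)$. For suitable constants, these parameters are admissible and $\kappa\ge\kappa_0$. On the tree with $\theta=0$, for every $t$,*
$$\mathbb Ee^{-\Lambda_i^t}\ge2\beta,\qquad \Pr(|r_f^t|>\sigma^2/2)\le2e^{-\sigma^2/8},\qquad \Pr(\Lambda_i^t>D-1)\le\eta/4 .$$

*Proof of Theorem 1(a).* By Lemma 5, the run with the exact prior is w.h.p. regular for any bounded number of steps. Apply Lemma 4 with $t_1=0$ and $m_1=|\theta|$, and then Lemma 3. ∎

### 3.4 The noise supplies the mismatch

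By Lemma 2(c), adding a constant to $\mathbf y$ acts like changing the prior. The empirical mean of the noise therefore creates a mismatch of order $M^{-1/2}$.

**Lemma 6.** *Let $\theta=0$ and fix admissible parameters. W.h.p. BP fails to be regular at some time $t\le\frac{\log M}{2\log\kappa}+O(\log\log M)$.*

**Lemma 7.** *Let $\gamma$ be fixed. There are admissible parameters, independent of $\nu$, such that under (7) BP is at every time either regular or polarized at level $B$.*

*Proof of Theorem 2(b) and (c).* The parameters of Lemma 7 have $\kappa\ge c\nu$. Lemmas 6, 7 and 3 then give (b).

For (c), use Lemma 6 with the parameters of Lemma 5. Conditions (R1) and (R3) concern Lipschitz functions of $(\ell^{t-1}_{f\to i})_{f\ni i}$, and the tree satisfies them with margins that do not depend on $t$. If (R2) fails, then $|\ell^t|>2$ on a quarter of the edges, by Lemma 2(d). On the tree, $|\ell^t|\le1$ with probability at least $1-2e^{-\sigma^2/8}$. So any failure of regularity gives a fixed positive distance from density evolution. ∎

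Theorems 1(b) and 2(a) are proved in Sections A.8 and A.9.

## 4 Conclusion and additional discussion

Parallel sum-product on a $0/1$ LDPC matrix of large column weight needs $\nu/\sigma^2\approx8\log\nu$ to decode stably, and it fails below this level without any short cycles. Our constants are not optimized, and the theorems say nothing quantitative about the value $\nu=16$ used in [1].

**Glauber dynamics.** The all-ones direction does not harm the sampler in this way. Mikulincer and Sohn [11, Theorem 1] prove $O(M\log M)$ mixing for Ising measures proportional to $\exp(-\frac bM\langle\mathbf 1,\xi\rangle^2+\langle\xi,J\xi\rangle+\langle h,\xi\rangle)$, for fixed $b\ge0$ and $J\succeq0$ with norm bounded away from $1/2$ from below. On a $K$-expander the posterior has this form when $\gamma<4\delta/K$. For such fixed $\gamma$, Glauber dynamics samples the posterior while BP collapses.

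**The exact prior at growing SNR.** When $\theta=0$ and $\gamma$ grows with $\nu$, we have shown only that BP leaves density evolution. We expect that it collapses throughout (5).

**Other schedules.** Our results concern undamped parallel updates. Updating Gallager's $\nu$ rounds one at a time is a natural version of the sequential remedy in [6]. It would be interesting to prove that it removes the threshold.

## A Omitted proofs

### A.1 Proof of Lemma 1

The count $q(U,F)$ is a sum of independent hypergeometric variables, with mean $\mu=\nu|U||F|/n$. The Chernoff bound gives $\Pr(q\ge t)\le(3\mu/t)^t$. A union bound over the sets, and over the at most $M^2$ pairs of sizes, proves (2).

For expansion we use the method of Kahn and Szemerédi [12], through two known facts.

- If row and column sums are at most $s$ and (2) holds, then for all Euclidean unit vectors $u,w$, the *heavy* pairs, those with $|w_fu_i|>\sqrt s/M$, contribute at most $C\sqrt s$ in absolute value to $w^\top Au$. This is the heavy-couples lemma of [13, Section 6], applied to the bipartite adjacency matrix padded to $2M$ vertices.
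- Let $\pi$ be a uniform permutation of $[M]$, let $|c_{ab}|\le1$, and put $X=\sum_ac_{a\pi(a)}$ and $v=\frac1M\sum c_{ab}^2$. Then $\Pr(|X-\mathbb EX|\ge t)\le4e^{-ct^2/(v+t)}$ [14, Chapter 4]. Consequently $\mathbb Ee^{\pm c'(X-\mathbb EX)}\le e^{C(v+1)}$. All these constants are absolute.

Fix unit vectors $u\perp\mathbf 1$ and $w$. The remaining, *light*, pairs contribute a sum whose mean is at most $\frac sM\sum_{\rm heavy}|w_fu_i|\le\sqrt s$ in absolute value. Multiplied by $M/\sqrt s$, this sum consists of $\nu$ independent variables of the above type, whose parameters $v$ add up to at most $M$. It therefore deviates from its mean by $C_1\sqrt s$ with probability at most $2e^{-c'C_1M+C(M+\nu)}$. For large $C_1$, this allows a union bound over $\frac14$-nets for $u$ and $w$, which form at most $9^{2M}$ pairs. ∎

### A.2 Proof of Lemma 2

Put $G_L(w)=w-\mathbb E[S\mid S+\sigma Z=w]$. Differentiating $\log p_L$ gives, for every $\sigma>0$,
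$$\Psi(y,L)=\frac1{\sigma^2}\int_{y-1}^yG_L(w)\,dw,\qquad G_L'(w)=1-\frac{\operatorname{Var}(S\mid w)}{\sigma^2}.\tag{9}$$

By Newton's inequalities, the second differences of $-\log\Pr(S=k)$ are at least $4/(s+2)\ge2/s$. Under the posterior they are at least $a=\sigma^{-2}+2/s$.

Let $k_0$ be a posterior mode. Conditionally on $S>k_0$, or on $S<k_0$, the variable $|S-k_0|-1$ has successive probability ratios $\Pr(j+1)/\Pr(j)\le e^{-a(j+1)}$. By Jensen's inequality, the corresponding ratios for $\lfloor|Z|/\sqrt a\rfloor$ are at least $e^{-a(j+1)}$. Thus $|S-k_0|$ is stochastically dominated by $1+|Z|/\sqrt a$, and
$$\operatorname{Var}(S\mid w)\le\frac{(1+\sqrt a)^2}{a}\le\frac{\sigma^2s}{\sigma^2+s}.$$
The last step holds because $\sqrt a\le C\sqrt{\log\nu/\nu}$, while $\sigma^2/(\sigma^2+s)\ge c/\log\nu$. Hence $\sigma^2/(\sigma^2+s)\le G_L'\le1$, which proves (a).

We have $\partial_{L_j}\log p_L(w)=\Pr(\xi_j=1\mid w)-\varphi(L_j)$ and $\Pr(\xi_j=1\mid w)=\varphi(L_j+\Psi(w,L_{-j}))$. This gives the identity in (b). The bounds follow from (a) and $\varphi',|\varphi''|\le\frac14$.

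The identity in (c) follows by expanding the square in the Gaussian density. Together with (a), it gives $\Psi(y,L+\tau\mathbf 1)\ge\Psi(y,L)-\tau$ for $\tau\ge0$. Monotonicity in $L$ then gives the Lipschitz bound.

For (d), remove $k\in\{1,2\}$ variables from $f$ and let $L$ be the remaining messages. Conditioning on the removed variables shows that $r_f$ is an average of values of $G_L$ on $[y_f-k,y_f]$. By (9), so is the quantity compared with it. Finally, $G_L$ is $1$-Lipschitz. ∎

### A.3 Proof of Lemma 3

By symmetry, assume the messages are polarized upward. By (7), outside a fraction $\eta^2$ of the factors we have $|r_f^t|\le3s$, and hence $|\ell^t_{f\to j}|\le4\gamma/\delta$. So outside a fraction $2\eta$ of the edges, the summand in (6) is at least $1-\eta$. The function $w=r^t/s$ therefore satisfies
$$\bar w\le\rho+\eta-(1-3\eta)\le-16\eta,\qquad \|w\|\le2.$$

By (1) and Chebyshev's inequality, $P^*w\le-15\eta$ outside a fraction $C/\nu$ of the variables. The factors with $|w_f|>\eta\nu$ touch a fraction at most $4/(\eta^2\nu)$ of the variables.

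For every other variable, Lemma 2(d) bounds the belief and all outgoing messages at time $t+1$ from above by
$$|\lambda|+1-14\eta\gamma s+\gamma\le-B.$$
Here we used that $\nu$ and $\gamma\nu$ are large. The messages are now polarized downward, with exceptional fraction $C/\nu\le\eta$, and the argument repeats. ∎

### A.4 Proof of Lemma 4

Let $u=L'-L$ and $\zeta=64K/\nu$. Say that $u$ has *drift* $m>0$ if the deficits $d_i=\max_{f\ni i}(m-u_{i\to f})_+$ satisfy $\|d\|^2\le\zeta m^2$. In that case $d_i\le m/2$ outside a fraction $4\zeta$ of the variables.

**Claim.** *Suppose $L$ is regular at time $t$ and $u^t$ has drift $m\in[m_1,8D]$. Put $\mu=\min(m,1)$. Then $-u^{t+1}$ has drift $\kappa\mu$. The same holds with both signs reversed.*

The claim implies the lemma. Indeed $\kappa>8D$, so by time $T$ one of $\pm u$ has a drift exceeding $8D$. By (R3), $L'$ is then polarized at level $4D-D$, with exceptional fraction $4\zeta+\eta/2\le\eta$.

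We prove the claim for the first sign, the other being symmetric. Let $U=\{j:d_j\le m/2\}$ and $b=(d-m)_+$. Then
$$u^t_{j\to f}\ge\tfrac\mu2\mathbf 1_U(j)-b_j.$$
Since $\Psi$ is decreasing in $L$, it suffices to bound the effects of these two terms.

*The first term.* Put $v_j=e^{-\Lambda^t_j}\mathbf 1_U(j)$. By (8), $\beta\nu\ge10^4C_*$, so $\bar v\ge\beta-4\zeta\ge\beta/2$. Also $\operatorname{sd}(v)^2\le\bar v$. By (1), $Pv\ge\beta/4$ outside a fraction $8K/(\beta\nu)\le\frac14$ of the factors.

Call a factor *good* if $(Pv)_f\ge\beta/4$ and $|r^t_f|\le R\sigma^2$. By (R2), at least half of the factors are good. By (1) again, the set $W$ of variables with fewer than $\nu/4$ good factors has density at most $4K/\nu$.

Raise the messages from $U$ continuously by $\mu/2\le\frac12$. At a good factor, Lemma 2(c,d) keeps both arguments of $\varphi$ in Lemma 2(b) within $\Lambda_j^t+R+2$ of zero. Since $\varphi'(a)\ge e^{-|a|}/4$, Lemma 2(a) gives
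$$-\partial_{L_j}\Psi\ge\frac{v_je^{-R-2}}{4(\sigma^2+s)}$$
along the whole path. For $i\notin W$, each outgoing message at time $t+1$ is therefore lowered by at least
$$\Big(\frac\nu4-1\Big)\Big(\frac{\beta s}4-1\Big)\frac\mu2\cdot\frac{e^{-R-2}}{4(\sigma^2+s)}\ge2\kappa\mu.$$
No message is raised.

*The second term.* By Lemma 2(b), subtracting $b$ raises each message leaving $i$ by at most $h_i$, where $h=\frac{\nu s}{4\sigma^2}P^*Pb$. We have $b\le d^2/(4m)$ and $b\le d$. Using $m\le8D\mu$, (1) and (8),
$$\bar h\le\frac{4K\gamma}\delta m\le\frac{\kappa\mu}2,\qquad \operatorname{sd}(h)\le\frac{K\gamma}{4\delta}\sqrt\zeta\,m\le\frac{\sqrt\zeta\,\kappa\mu}2 .$$

Combining the two terms with $|\theta|\le\kappa\mu/2$,
$$-u^{t+1}_{i\to f}\ge\kappa\mu-2\kappa\mu\mathbf 1_W(i)-|h_i-\bar h|.$$
The new deficits have norm at most $2\kappa\mu\sqrt{4K/\nu}+\frac12\sqrt\zeta\kappa\mu=\sqrt\zeta\,\kappa\mu$. ∎

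### A.5 Proof of Lemma 5

On the tree, $r_f^t$ is a conditional expectation of $\sigma z_f$. By Jensen's inequality it is sub-Gaussian with variance proxy $\sigma^2$, which gives the second bound. By Lemma 2(d), all messages leaving $i$ are then within $1$ of $L^t_i$, except with probability $2\nu e^{-\sigma^2/8}\le\nu^{-2}$.

Revealing all variables other than $x_i$ leaves $\nu$ observations $x_i+\sigma z_f$. These form a Gaussian channel with signal-to-noise ratio $\gamma$. Let $Q$ be the Gaussian tail function. The Bayes error on the tree is at least that of this channel, so
$$\mathbb Ee^{-|L_i^t|}\ge\mathbb E\varphi(-|L_i^t|)\ge2\min(\rho,1-\rho)\,Q(\sqrt\gamma/2)\ge\frac{ce^{-\gamma/8}}{1+\gamma}.$$
This gives the first bound.

Let $X=(2x_i-1)(L_i^t-\lambda)$ be the log-likelihood ratio in favor of the true value. Data processing gives $\mathbb EX\le\gamma/2$. Also $\mathbb Ee^{-X}=1$, so $\mathbb E|X|\le\gamma/2+2$. Markov's inequality gives the third bound.

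Finally, $\nu s/(\sigma^2+s)\ge\nu\gamma/(1+\gamma)$, so $\kappa\ge\kappa_0$. Admissibility asks for $\kappa_0\ge C(1+\gamma)^2$. For $\gamma\le1$, this follows from the lower bound in (5). For $\gamma\ge1$, it follows from $\nu e^{-\gamma/8}\ge\nu^{\varepsilon/8}$. ∎

### A.6 Proof of Lemma 6

Write $\mathbf z=\mathbf z^\perp+g\mathbf 1/\sqrt n$, with $g$ standard Gaussian, and condition on $A,\mathbf x,\mathbf z^\perp$. Take $g,g'\in[-\log M,\log M]$ with $g'-g\ge1/\log M$. Let $L,L'$ be the corresponding runs. Their data are $\mathbf y$ and $\mathbf y+\sigma^2\tau\mathbf 1$, where $\tau=(g'-g)/(\sigma\sqrt n)$.

By Lemma 2(c), $L'+\tau$ is a run on $\mathbf y$ with prior $\lambda+\nu\tau$. By Lemma 2(a), at time $1$ it exceeds $L$ on every edge by at least
$$m_1=\frac{\nu\tau\sigma^2}{\sigma^2+s}.$$
For large $M$ we have $m_1\le1$, and (8) gives $\nu\tau\le\kappa m_1/2$. Lemma 4 therefore applies with $T\le\frac{\log M}{2\log\kappa}+O(\log\log M)$, uniformly in $g,g'$.

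If $L$ is regular up to this time, then $L'+\tau$ becomes polarized at level $3D$, and so $L'$ violates (R3). Hence the values $g\in[-\log M,\log M]$ for which BP stays regular lie in an interval of length $1/\log M$. This interval, and the event $|g|>\log M$, have probability $o(1)$. ∎

### A.7 Proof of Lemma 7

Here $s/\sigma^2=\gamma/\delta$ is a constant. We first show that
$$\operatorname{sd}(r^t)\le C\sqrt\nu\quad\text{for all }t.\tag{10}$$
At $t=0$, the residual is a fixed $1$-Lipschitz function of $y_f$, so (7) suffices.

For $t\ge1$, put $a_f=(r^t_f-r^{t-1}_f)/\sigma^2$. By (6), $|a_f|\le\gamma/\delta$. Since $L^t_{j\to f}=L_j^t-\ell^{t-1}_{f\to j}$, Lemma 2(d) gives
$$r^t_f=y_f-\sum_{j\in f}\varphi(L_j^t+a_f)+O(1).$$

Let $\Phi(a)=\frac1M\sum_j\varphi(L^t_j+a)$ and $k_f(a)=\frac1s\sum_{j\in f}\varphi(L_j^t+a)-\Phi(a)$. For each $a$, (1) bounds $\|k(a)\|$ and $\|k'(a)\|$ by $\sqrt{K/\nu}$. Also
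$$|k_f(a_f)|\le|k_f(0)|+\int_{|a|\le\gamma/\delta}|k'_f(a)|\,da.$$
Therefore
$$r^t_f+s\,\Phi\Big(\frac{r^t_f-r^{t-1}_f}{\sigma^2}\Big)=y_f+\omega_f,\qquad\|\omega\|\le C\sqrt\nu.$$

Since $0\le\Phi'\le\frac14$, this equation determines $r_f^t$ as a function of $(y_f+\omega_f,\ r_f^{t-1})$, and the function is the same for all $f$. It is $1$-Lipschitz in the first argument and $\frac{\gamma}{\gamma+4\delta}$-Lipschitz in the second. Thus
$$\operatorname{sd}(r^t)\le C\sqrt\nu+\frac\gamma{\gamma+4\delta}\operatorname{sd}(r^{t-1}),$$
which proves (10).

Put $b_t=\lambda+\theta+(\nu-1)\bar r^{\,t-1}/\sigma^2$. By Lemma 2(d),
$$\max_{f\ni i}|L^t_{i\to f}-b_t|\le\gamma\,\big|(P^*r^{t-1})_i-\bar r^{\,t-1}\big|+\sigma^{-2}\max_{f\ni i}\big|r_f^{t-1}-\bar r^{\,t-1}\big|+\gamma .$$
By (1) and (10), the right side has norm at most $C$. For the middle term, bound the squared maximum by the sum of squares. So the left side is at most a constant $R_0$ outside a fraction $\eta/2$ of the variables. At $t=0$ this holds with $b_0=\lambda+\theta$.

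If $|b_t|\ge B+R_0$, the messages are polarized at level $B$. Otherwise, (R3) holds with $D=B+2R_0$, and (R1) holds with $\beta=e^{-D}/2$. By (7), (R2) always holds with $R=3\gamma/\delta$. These parameters give $\kappa\ge c\nu$, so they are admissible for large $\nu$. ∎

### A.8 Proof of Theorem 1(b)

Let $\alpha=\varepsilon/300$ and $a=\varepsilon/32$, so that $e^{(2\alpha-1/8)\gamma}\le\nu^{-1-2a}$. Put $\chi_i=2x_i-1$. Give a message or belief $L$ of variable $i$ the weight $\min\{1,e^{\alpha\gamma-\chi_iL}\}$. Let $w^t_{i\to f}$ be the weight of a message, and let $w_i^t$ be the largest weight among the messages and belief of $i$. A wrong decision forces $w_i^t=1$.

**Step 1: a local bound.** Put
$$g_i=\frac\gamma2+\frac{\chi_i}\sigma\sum_{f\ni i}z_f\sim\mathcal N(\gamma/2,\gamma),\qquad w_i^*=\min\{1,e^{4\alpha\gamma-g_i}\}.$$
Then $\mathbb Ew_i^*\le e^{2\alpha\gamma}\mathbb Ee^{-g_i/2}\le\nu^{-1-2a}$. Call $i$ *quiet* if $|z_f|\le\sqrt\gamma$ for all $f\ni i$. This fails with probability at most $2\nu^{-3}$. We claim that, for quiet $i$,
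$$\sum_{f\ni i}\sum_{j\in f\setminus i}w^t_{j\to f}\le2\alpha\nu\quad\Longrightarrow\quad w_i^{t+1}\le w_i^*.\tag{11}$$

In the computation of $\ell^t_{f\to i}$, let $S^*=\sum_{j\in f\setminus i}x_j$. By (9),
$$\sigma^2\ell^t_{f\to i}=x_i-\tfrac12+\sigma z_f-\int_{y_f-1}^{y_f}\mathbb E[S-S^*\mid v]\,dv.$$
The posterior given $v$ is obtained in two stages. First, every log-odds is shifted by $(v-S^*)/\sigma^2$, which is at most $2\gamma/\sqrt\nu\le\alpha\gamma$ in absolute value. After this shift, $\mathbb E|S-S^*|\le\sum_{j\in f\setminus i}w^t_{j\to f}$. Second, the law is reweighted by $e^{-(S-S^*)^2/2\sigma^2}$. This is decreasing in $|S-S^*|$, so it can only lower that expectation.

Now sum over the factors of $i$. The integrals cost at most $2\alpha\gamma$. The prior and the omission of one factor cost at most $\alpha\gamma$. Hence $\chi_iL\ge g_i-3\alpha\gamma$ for the new belief and each new message, which proves (11).

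**Step 2: the tree reaches small weights.** Take $\theta=0$, and let $E_t=\mathbb E(x_j-\varphi(L^t_{j\to f}))^2$ on the tree. Average $y_f-\sum_{j\in f\setminus i}\varphi(L^t_{j\to f})$ over $\nu-1$ factors of $i$. The result is
$$x_i+\mathcal N\big(0,\sigma^2/(\nu-1)\big)+I,$$
with independent summands. Here $(\nu-1)I$ is a sum of $(\nu-1)(s-1)$ i.i.d. centered variables, bounded by $1$, with variance $E_t$. Since BP is Bayes optimal on the tree, any estimator based on this statistic bounds $E_{t+1}$.

As $\nu\to\infty$ with $E_t\to E$, the statistic converges in law to $x_i+\mathcal N(0,E/\delta)$. Hence $\limsup E_{t+1}\le\operatorname{mmse}(E/\delta)$. By (4) and induction, $E_t$ falls below any prescribed constant after a bounded number of steps, for all large $\nu$.

From then on, the fourth moment gives $\Pr(|I|>\alpha)\le C(E_t^2+E_t/\nu^2)\le E_t/2$. Thresholding the statistic at $\frac12$ yields
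$$E_{t+1}\le e^{-(1/2-\alpha)^2(1-1/\nu)\gamma/2}+E_t/2.$$
So $E_t\le e^{(\alpha-1/8)\gamma}$ for some $t$.

At that time, since $\mathbb E\varphi(-\chi_jL^t_{j\to f})=2E_t$, we have $\mathbb Ew^t_{j\to f}\le4e^{\alpha\gamma}E_t\le4\nu^{-1-2a}$. The summands in (11) are independent on the tree. Chebyshev's inequality and (11) give $\mathbb Ew_i^{t_0}\le C\nu^{-1-2a}$ for $t_0=t+1$. By continuity, the same holds for $|\theta|\le\theta_0$, for some $\theta_0>0$.

**Step 3: an invariant set.** On the finite graph let $w=\max(w^{t_0},w^*)$. W.h.p. $\bar w\le C\nu^{-1-2a}$. Let $U_0$ consist of the variables that are not quiet or have $(A^\top Aw)_i>\alpha\nu$. By (1), $A^\top Aw$ has mean at most $\alpha\nu/2$ and variance at most $K^2s^2\bar w$. So w.h.p. $|U_0|\le C\nu^{-1-2a}M$.

Starting from $U=U_0$, keep adding any variable $i\notin U$ with $(A^\top A\mathbf 1_U)_i>\alpha\nu$. For the final set $U$, (11) and induction give $w^t\le w+\mathbf 1_U$ for all $t\ge t_0$. It remains to show that $U$ never reaches size $b=\lfloor\nu^{-1-a}M\rfloor$.

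**Step 4: the set stays small.** Suppose it reaches size $b$, and stop there. Let $n_f=|U\cap f|$ and $q_k=\sum_{f:n_f\ge k}n_f$. Put $h=\log(M/b)=(1+a)\log\nu+o(1)$. There are at most $q_k/k$ factors with $n_f\ge k$, so (2) gives
$$q_k\Big(h+\log\frac k\nu-C\Big)\le b(h+C)+\frac{q_k}k\Big(h+\log\frac{kb}{q_k}+C\Big).$$
For $k=2$, the assumption $q_2\ge\nu^{1-a/2}b$ would give $q_2(\frac a4\log\nu-C)\le b(h+C)$, which is impossible. For $k_0=\lceil4/a\rceil$, the assumption $q_{k_0}\ge b$ gives $q_{k_0}(\frac a2\log\nu-C)\le b(h+C)$. Hence
$$q_2\le\nu^{1-a/2}b,\qquad q_{k_0}\le Cb.$$

Fix a small $\xi>0$. Below, $C$ does not depend on $\xi$, and $\nu$ is large in terms of $\xi$. Call $f$ *big* if $n_f\ge\xi\nu$. The set $F$ of big factors has size at most $Cb/(\xi\nu)$.

Let $U'$ be the members of $U$ that lie in two or more big factors, and let $q'=q(U',F)\ge2|U'|$. If $q'\ge\xi b$, then (2) gives
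$$q'(h-C_\xi)\le\tfrac12q'(h+C_\xi)+C_\xi\, b\,\frac{\log\nu}\nu,$$
which is false for large $\nu$. So $q'<\xi b$.

The factors that are not big satisfy $\sum n_f(n_f-1)\le k_0q_2+\xi\nu q_{k_0}\le C\xi\nu b$. Thus at most $C\xi b$ members of $U$ have $\alpha\nu/2$ or more neighbors in $U$ through such factors, counted with multiplicity. Let $X$ consist of these variables together with $U_0$ and $U'$. Then $|X|\le C\xi b$.

Every $i\in U\setminus X$ lies in exactly one big factor, and that factor had more than $\alpha\nu/2$ members of $U$ when $i$ was added. Let $F^*$ be the set of factors arising in this way. In each of them, the members that precede the first member outside $X$ all lie in $X$. Therefore
$$\tfrac12\alpha\nu|F^*|\le q(X,F)\le|X|+q'\le C\xi b.$$
It follows that $b\le|X|+s|F^*|\le C\xi b$, a contradiction for small $\xi$.

At every $t\ge t_0$, the number of errors is thus at most $M\bar w+b\le M/\nu$. ∎

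### A.9 Proof of Theorem 2(a)

Let $\Gamma=\nu s/\sigma^2=\gamma\nu/\delta\ge2$, and consider $t\le\log M$. The notation $\tilde O$ hides powers of $\log M$ and constants that depend on $\nu$. Clip the noise to $[-\log M,\log M]$. This changes the instance, or the tree of depth $t$, with probability smaller than any power of $M$. By (9), all messages are now $\tilde O(1)$.

Let $\hat\pi_{t,k}$ be the empirical law of $(x_i,L^t_{i\to f})$, where $f$ is the factor of $i$ in round $k$. Let $\pi_t$ be the tree law. Let $\mathcal H$ be the class of functions $\psi(x,L)$ with $|\psi(x,0)|,|\partial_L\psi|,|\partial_L^2\psi|\le1$. Put
$$\Delta_t=\max_k\ \mathbb E\sup_{\psi\in\mathcal H}|\hat\pi_{t,k}(\psi)-\pi_t(\psi)|.$$

**Fluctuations.** Generate the permutations by Fisher–Yates shuffles. The instance is then a function of $O(M)$ independent inputs, and changing one input modifies $\tilde O(1)$ factors. Index the messages by variable and round. By Lemma 2(b), their total absolute change $D_t$ satisfies $D_{t+1}\le\Gamma D_t+\tilde O(1)$, so $D_t=\tilde O(\Gamma^t)$.

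The Efron–Stein inequality now bounds the standard deviation of $\hat\pi_{t,k}(\psi)$ by $\tilde O(\Gamma^t/\sqrt M)$, for $\psi=\mathbf 1\{x=b\}$ and for $\psi=\mathbf 1\{x=b\}(L-a)_+$ with $a=\tilde O(1)$. By Taylor's formula, on the range of the messages every $\psi\in\mathcal H$ is an integral of these functions against a fixed measure of mass $\tilde O(1)$, with coefficients $\tilde O(1)$. Hence
$$\mathbb E\sup_{\psi\in\mathcal H}|\hat\pi_{t,k}(\psi)-\mathbb E\hat\pi_{t,k}(\psi)|=\tilde O(\Gamma^t/\sqrt M).\tag{12}$$

**Bias.** Build a second instance with the same law. Resample $x_1$ and the noise in the factors of variable $1$. Then, in every round, swap each of the $s-1$ other members of that factor with an independent uniform variable $J\ne1$. Except with probability $\tilde O(1/M)$, the chosen variables are distinct and become the neighbors of variable $1$.

Compare the time-$t$ message of a chosen $J$, in its own round, in the two instances. Unroll (3) along non-backtracking walks from $J$, stopping at modified factors. By Lemma 2(b), a walk that stops after $d$ steps contributes $\tilde O((4\sigma^2)^{-d})$ to the difference.

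There are $\tilde O((\nu s)^d)$ ways to prescribe a walk by its rounds and positions. For a prescribed walk, expose its factors one at a time. It can meet a modified factor only if a newly exposed variable is $1$, is a chosen variable, or has been seen before. This has probability $\tilde O(1/M)$. The expected difference of the messages is therefore $\tilde O(\Gamma^t/M)$.

Up to this error, $\mathbb E\hat\pi_{t+1,k}(\psi)$ is the expected result of one density evolution step whose inputs are drawn independently from the empirical laws $\hat\pi_{t,k'}$. Replace these inputs, at most $\nu s$ of them, one at a time by samples from $\pi_t$. By Lemma 2(a,b), the dependence on any one input is a constant plus an element of $\sigma^{-2}\mathcal H$. So each replacement costs at most $\Delta_t/\sigma^2$. Together with (12),
$$\Delta_{t+1}\le\Gamma\Delta_t+\tilde O(\Gamma^t/\sqrt M),\qquad \Delta_0=\tilde O(1/\sqrt M).$$
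Thus $\Delta_t=\tilde O(\Gamma^t/\sqrt M)$. The same argument, with $\nu$ factors in the last step, gives this bound for the beliefs.

For large $\nu$ we have $\Gamma\le\nu^{1+\varepsilon}$, so the bound is $\tilde O(M^{-\varepsilon/2})$ when $t\le(\frac12-\varepsilon)\log_\nu M$. Take $\psi=(\varphi(L)-x)^2$, and apply Markov's inequality and a union bound over $t$. ∎
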